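# How well can a graph neural network be calibrated without labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Recalibrating a graph neural network (GNN) after distribution shift requires knowing how often it is correct on the new graph. Bahi (2026) identified label-free estimation of this accuracy as the main open obstacle to GNN calibration. I determine its minimax rate on sparse contextual stochastic block models with $K$ balanced classes, an unknown well-conditioned connectivity matrix, arbitrary feature distributions and an arbitrary network of fixed depth. Suppose that the network's class names remain correctly matched, that its error is at most $\varepsilon$, and that all but $u$ connectivity eigenvalues clear the Kesten–Stigum threshold. With $N$ target nodes, of which $m$ are labeled, the optimal accuracy-estimation error and the optimal expected calibration error both have order

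$$(m+N^{1/k})^{-1/2},\qquad k=1+\min\{u,\lfloor K\varepsilon\rfloor\}.$$

The whole unlabeled graph is therefore worth $N^{1/k}$ labels, and the label-free rate descends in steps from $N^{-1/2}$ to $N^{-1/(2K)}$. The lower bound holds for a one-layer linear GNN and against every method, including per-node calibrators. The matching estimator needs no rank or separation condition on the confusion matrix.

## 1. Introduction

A GNN is often trained on one graph and used on another. Its confidence scores may then stop matching its accuracy, and the new graph usually has few labels with which to repair them. Bahi [1] analyzed this effect on the contextual stochastic block model (CSBM) and proposed STAC, which estimates target accuracy without labels and matches mean confidence to the estimate. On real graphs the estimation step was unreliable. On one five-class graph it returned 0.81 when the accuracy was 0.38. That paper asks for a better estimator, designed for graphs.

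Two facts make it hard to say how good such an estimator could be. *(i)* Without assumptions on the shift, accuracy is not identifiable [6, 8]. *(ii)* The available root-$N$ guarantees for related tasks assume that the model's outputs separate the classes, in the sense that a confusion-type matrix is well conditioned [10, 11, 13]. A harmful shift can destroy exactly this property, by making several classes look alike to the network.

This paper settles the case in which the graph is a block model but classes may be confusable. Accuracy remains identifiable, and the rate depends on the largest number of classes that can be confused at once. Table 1 previews the result.

**Table 1. The staircase for five classes.** Each entry is the label-free minimax rate. Here $u$ bounds the number of weak connectivity eigenvalues.

| Guaranteed accuracy $1-\varepsilon$ | $u=0$ | $u=1$ | $u=2$ | $u=3$ | $u\ge4$ |
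|---|---|---|---|---|---|
| in $(0.8,1)$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| in $(0.6,0.8]$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-1/4}$ |
| in $(0.4,0.6]$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/6}$ | $N^{-1/6}$ | $N^{-1/6}$ |
| in $(0.2,0.4]$ | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/6}$ | $N^{-1/8}$ | $N^{-1/8}$ |
| $0.2$ (chance) | $N^{-1/2}$ | $N^{-1/4}$ | $N^{-1/6}$ | $N^{-1/8}$ | $N^{-1/10}$ |

**Contributions.**
**(C1) A lower bound for all methods** (Theorem 2). For each $2\le k\le K$, I construct two targets that cannot be told apart reliably, although the accuracies of a linear GNN on them differ by order $N^{-1/(2k)}$.
**(C2) A matching method** (Theorem 3). It applies to every fixed-depth network, with constants independent of the weights, the feature distributions and the feature dimension.
**(C3) The exact value of unlabeled data** (Theorem 1). The bounds agree up to constants for every error level, every number of weak eigenvalues and every label budget.

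Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the rate and the lower bound, and Section 5 gives the method. Section 6 discusses limitations and Section 7 concludes. Appendix A contains all proofs.

## 2. Related work

### 2.1 Calibration of GNNs

Temperature scaling [2] and its node-wise graph versions [3, 4, 5] are fitted on labeled nodes. Bahi [1] derives a calibration slope for linear GNNs under homophily and noise shift. The resulting label-free method combines thresholded confidence [6] with disagreement [7], and has no error guarantee.

### 2.2 Label-free performance estimation

Estimating error rates from conditionally independent predictions goes back to Dawid and Skene [9]. Jaffe et al. [10] and Steinhardt and Liang [11] give moment estimators with root-$N$ guarantees under nondegeneracy conditions. Zhu et al. [12] use agreement among nearest neighbours in a similar way. On the CSBM, Noh and Ha [13] estimate a connectivity shift at rate $\tilde O(N^{-1/2})$, assuming unchanged class-conditional features and a well-conditioned problem. My estimator follows the moment approach but allows the confusion matrix to be singular.

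### 2.3 Rates for poorly separated latent classes

Slow rates caused by nearly equal components are known for finite mixtures [14, 15] and two-state hidden Markov models [17]. The closest result is that of Hundrieser et al. [16]. They show that an equal-weight mixture with a known kernel has local rate $N^{-1/(2k)}$ when its largest cluster has $k$ atoms. The algebraic reason for that exponent, the stability of polynomial roots given their power sums, is the same here, and I do not claim it as new.

Their theorem implies neither of my bounds. A graph carries extra information that might remove the obstruction, and sometimes does. Conversely, GNN outputs are dependent, have no known kernel, and are linked through an unknown connectivity matrix.

### 2.4 Inference in sparse block models

The lower bound uses the erasure-channel comparison of Polyanskiy and Wu [19], applied to the divergence between two planted models. The subgraphs used by the estimator are the "wheels" of Bickel et al. [20], decorated with network outputs. Deleting their edges before evaluating the network is an idea from the cavity method. The seeding stage combines the Kesten–Stigum second-moment calculation [18] with two familiar devices, a few seed labels [21] and validation on held-out edges [22].

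### 2.5 Summary and positioning

Table 2 compares the closest guarantees. To my knowledge, matching minimax bounds for label-free GNN calibration with confusable classes have not been published.

**Table 2. Closest guarantees.**

| Work | Quantity estimated | Graph data | Confusable classes | Guarantee |
|---|---|---|---|---|
| STAC [1] | accuracy, temperature | yes | not analyzed | none for the estimate |
| Steinhardt–Liang [11] | risk | no | no | root-$N$ upper bound |
| Noh–Ha [13] | connectivity shift | yes | no | near root-$N$ upper bound |
| Hundrieser et al. [16] | mixture atoms | no | yes | minimax rate |
| **This paper** | accuracy, recalibration | yes | yes | minimax rate |

## 3. Problem setup

### 3.1 Problem statement

A method receives a frozen network $f$, a target graph $G$ with all its node features, and the labels of nodes $1,\dots,m$. The label-free case is $m=0$. It must estimate the network's accuracy or assign new confidences to its predictions. The lower bounds also hold if the method has unlimited source data, since that data has the same law under both of the targets compared.

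### 3.2 Contextual stochastic block model

The labels $y_1,\dots,y_N$ are independent and uniform on $K\ge2$ classes. Given the labels, all features and edges are independent. The feature $x_i$ has an arbitrary unknown law $P_{y_i}$, and the pair $ij$ is an edge with probability

$$p_{ij}=K\,W_{y_iy_j}/N.$$

The unknown matrix $W$ is symmetric and nonnegative. Its entry $W_{aa'}$ is essentially the mean number of class-$a'$ neighbours of a class-$a$ node. The graphs of [1], with degree $d$ and homophily $h$, are the special case

$$W=d\Big(\theta I+\frac{1-\theta}{K}J\Big),\qquad \theta=\frac{hK-1}{K-1},\tag{1}$$

where $J$ is the all-ones matrix.

Fix $0<\gamma\le 1/(2K)$. Call an eigenvalue $\lambda$ of $W$ *strong* if $\lambda^2\ge(1+\gamma)\|W\|$, and *weak* otherwise. This is the Kesten–Stigum condition with margin $\gamma$.

**Assumption 1 (Connectivity).** Every eigenvalue of $W$ satisfies $\gamma\le|\lambda|\le1/\gamma$. At most $u$ of them, counted with multiplicity, are weak.

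### 3.3 GNN and calibration

A *depth-$L$ network* is any measurable function of the rooted radius-$L$ neighbourhood of a node, features included, that is invariant under renaming nodes. It outputs a class $\hat y_i$ and a confidence bin $b_i\in\{1,\dots,B\}$. Let $F_i(G)\in\mathbb R^{KB}$ be the one-hot row vector of this pair. Define

$$C_{a,(c,b)}=\Pr(\hat y_1=c,\ b_1=b\mid y_1=a),\qquad w_b=\Pr(b_1=b),\qquad \mathrm{acc}_b=\frac1K\sum_cC_{c,(c,b)}.$$

The matrix $C$ is the confusion matrix, and $\mathrm{acc}=\sum_b\mathrm{acc}_b$ is the accuracy. A *recalibration* $t\in[0,1]^B$ gives confidence $t_b$ to bin $b$. Its expected calibration error (ECE) is

$$\mathrm{ECE}(t)=\sum_b|\mathrm{acc}_b-w_bt_b|.$$

**Assumption 2 (Alignment and error).** We have $1-\mathrm{acc}\le\varepsilon$. Moreover the network is *aligned*: for every bin $b$ and every permutation $\pi$ of the classes, $\sum_cC_{c,(c,b)}\ge\sum_cC_{\pi(c),(c,b)}$.

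Let $\mathcal P_f$ be the set of targets satisfying both assumptions. The minimax risks are

$$\mathcal R^{\rm acc}=\sup_f\,\inf_{\widehat{\rm acc}}\,\sup_{\mathcal P_f}\mathbb E|\widehat{\rm acc}-\mathrm{acc}|,\qquad \mathcal R^{\rm cal}=\sup_f\,\inf_{\hat t}\,\sup_{\mathcal P_f}\mathbb E\,\mathrm{ECE}(\hat t),$$

where $f$ ranges over depth-$L$ networks on Euclidean feature spaces.

### 3.4 Why these assumptions?

Renaming the classes does not change the law of the unlabeled data, so some condition must fix the names. Alignment asks only that renaming would not improve the network.

Invertibility cannot simply be dropped either. Take $W$ constant, let $x_i$ be a copy of $y_i$ corrupted by symmetric noise, and let the network output $x_i$. The unlabeled data then have the same law at every noise level, and consistent estimation is impossible.

## 4. Theoretical analysis

Throughout, $0<\varepsilon\le1-1/K$ and $0\le u\le K$. Unless stated otherwise, $N$ is sufficiently large and implicit constants depend only on $(K,L,B,\gamma,\varepsilon)$.

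### 4.1 Confusable classes

Call a matrix with $K$ rows *$(k,g)$-spread* if any $k+1$ of its rows include two at Euclidean distance at least $g$. The condition is vacuous when $k=K$.

**Lemma 1 (Accuracy limits confusion).** Let $k_0=1+\lfloor K\varepsilon\rfloor$. If $1-\mathrm{acc}\le\varepsilon$, then $C$ is $(k_0,g)$-spread with $g=(k_0-K\varepsilon)/(k_0\sqrt B)$.

*Remark 1 (Reading the lemma).* A network that treats $k$ classes identically has error at least $(k-1)/K$. Each further $1/K$ of error therefore permits one more class in a confusable group. Lemma 2 below gives a second limit: the graph itself breaks up any group of more than $u+1$ classes.

### 4.2 The minimax rate

**Theorem 1 (The staircase).** Let $k=1+\min\{u,\lfloor K\varepsilon\rfloor\}$. For all $L,B\ge1$, uniformly over $0\le m\le N$,

$$\mathcal R^{\rm acc}\asymp\mathcal R^{\rm cal}\asymp\big(m+N^{1/k}\big)^{-1/2}.$$

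*Remark 2 (Reading the theorem).* Guaranteeing calibration error $\eta$ takes on the order of $\eta^{-2}$ labels, or $\eta^{-2k}$ unlabeled nodes. An unlabeled graph gives the same rate as a fully labeled one exactly when $\varepsilon<1/K$ or $u=0$. With many classes, accuracy far above chance does not suffice. For $K=18$, guaranteed accuracy 80% and $u\ge3$, the rate is $N^{-1/8}$.

### 4.3 The hard pair of targets

Fix $2\le k\le K$ and a degree $2\le d\le N/(2K)$. Put $\theta=1/(2K\sqrt d)$ and $\omega=e^{2\pi\mathrm i/k}$, and identify $\mathbb C$ with $\mathbb R^2$. Call $k$ of the classes *hard*, indexed by $\mathbb Z_k$, and call the others *easy*.

**Edges.** The matrix $W$ is block diagonal. It equals $d(\theta I+\frac{1-\theta}{k}J)$ on the hard classes and $dI$ on the easy classes. Its eigenvalues are $d\theta$, with multiplicity $k-1$, and $d$.

**Features.** Features lie in $\mathbb C\times\mathbb R^{K-k}$. A node of easy class $c$ has feature $(0,e_c)$, where $e_c$ is a coordinate vector. Under the target $\mathbb P_\phi$, a node of hard class $a$ has feature $(\mu_a+\xi,0)$, where

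$$\mu_a=re^{\mathrm i\phi}\omega^a,\qquad \xi\sim\mathcal N(0,I_2).$$

**Network.** The network averages the neighbours' features, using a node's own feature if it is isolated. If the result is $(z,z')$, the logit of hard class $c$ is $A\langle\omega^c,z\rangle$ and that of easy class $c$ is $Az'_c$. The scale $A>0$ is arbitrary, as is the binning of the top softmax probability.

**Theorem 2 (Lower bound).** There are $c_1,c_2>0$, depending only on $K$, such that the following holds for all the parameters above, all $0\le m\le N$, and $r=c_1(m+N^{1/k})^{-1/2}$.

1. Under both $\mathbb P_0$ and $\mathbb P_{\pi/k}$, the network is aligned and has error at most $(k-1)/K$.
2. Every accuracy estimator has expected absolute error at least $c_2r$ under one of the two targets. Every recalibration method has expected ECE at least $c_2r$ under one of them.

*Remark 3 (Why a polygon).* Rotating the class means changes the accuracy at order $r$. It leaves all moments of the feature distribution below order $k$ unchanged. The proof shows that the edges do not help to detect the rotation, even when the graph is connected and has large degree. For $k=K$, the construction is the Gaussian CSBM and mean-aggregation classifier of [1]. The two targets have the same homophily and signal-to-noise ratio, so knowing these numbers does not help.

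**Corollary 1 (Per-node methods do no better).** Fix $d$ and let $m=0$. Let a method assign confidences $t_1,\dots,t_N\in[0,1]$ using the whole graph in any way. Under one of the two targets, its empirical ECE on the graph, computed with any binning, has expectation $\gtrsim N^{-1/(2k)}$.

This covers STAC with any accuracy estimator, including its per-node stage.

### 4.4 Extensions

The block-diagonal matrix lets a single network family produce every step. The staircase also appears when the graph is described by degree and homophily alone.

**Proposition 1 (A single homophily parameter).** For $u=0$ and for $u\ge K-1$, Theorem 1 remains true when $W$ is restricted to the form (1).

*Remark 4.* In this family, the rate is $N^{-1/2}$ at every error level once $d\theta^2\ge1+\gamma$. If weak homophily is allowed, the rate is $N^{-1/(2+2\lfloor K\varepsilon\rfloor)}$.

## 5. Spider moments: a rate-optimal, label-free recalibration method

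Nodes reached from a common hub by disjoint paths are nearly independent given the hub's class. Their predictions can serve as independent views of that class, provided that the paths are deleted before the network is evaluated.

**Splitting the edges.** Put $\beta=(1+\gamma)^{-1/2}$ and $\alpha=(1-\beta)/2$. Independently give each edge colour 1, 2 or 3, with probabilities $\beta,\alpha,\alpha$. The first two colours produce a score vector $Z_i$ for each node. For any such scores, let $D(Z)$ be the matrix with rows $D_a=\frac KN\sum_{i:y_i=a}Z_i$.

**Lemma 2 (The graph limits confusion).** Let $u\le K-2$. There are constants $T\ge1$ and $g>0$, and a randomized procedure using only the edges of colours 1 and 2, with the following property. It outputs $Z_i\in[-T,T]^{K-u}$ such that $D(Z)$ is $(u+1,g)$-spread with probability $1-O(1/N)$.

If $u\ge\lfloor K\varepsilon\rfloor$, the scores are not needed, and we take $Z$ empty and $T=1$. In both cases let $M=(C\ \ D(Z))$.

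**Counting spiders.** A *shape* is a tuple $\ell=(\ell_1,\dots,\ell_j)$ with $1\le j\le K$ and $1\le\ell_t\le2K$. Write $|\ell|=\sum_t\ell_t$. A *spider* $\tau$ of this shape is a hub with an ordered list of paths leaving it. The paths have lengths $\ell_t$ and share no other node. Let $v_1,\dots,v_j$ be their endpoints, and let $G-\tau$ be the full graph with the spider's edges deleted. Define

$$\hat S_\ell=\frac1{N\alpha^{|\ell|}}\sum_{\tau\text{ of colour }3}\ \bigotimes_{t=1}^j\big(F_{v_t}(G-\tau),Z_{v_t}\big),\qquad S_\ell(W,M)=\frac1K\sum_{a}\bigotimes_{t=1}^j(W^{\ell_t}M)_a.$$

**Lemma 3 (Spider moments).** For every shape, $\mathbb E\|\hat S_\ell-S_\ell(W,M)\|\lesssim N^{-1/2}$.

Call $(W',M')$ *admissible* if $W'$ is symmetric with all absolute eigenvalues in $[\gamma,1/\gamma]$, and the entries of $M'$ lie in $[-KT,KT]$. The true pair is admissible.

**Lemma 4 (Stability).** Let $(W,M)$ and $(W',M')$ be admissible, with $M$ being $(k,g)$-spread. Suppose that $\|S_\ell(W,M)-S_\ell(W',M')\|\le\Delta$ for every shape. Then some permutation $\pi$ satisfies $\max_a\|M_a-M'_{\pi(a)}\|\lesssim\Delta^{1/k}$, with a constant that also depends on $g$.

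**Algorithm 1: label-free recalibration by spider moments**

1. Colour the edges. If $u<\lfloor K\varepsilon\rfloor$, compute the scores of Lemma 2.
2. Compute $\hat S_\ell$ for every shape.
3. Minimize $\max_\ell\|\hat S_\ell-S_\ell(W',M')\|$ over a $1/N$-net of the admissible pairs. Let $\hat C$ be the first $KB$ columns of the minimizing $M'$.
4. Set $\widehat{\rm acc}_b=\max_\pi\frac1K\sum_c\hat C_{\pi(c),(c,b)}$. Let $\hat w_b$ be the fraction of nodes in bin $b$.
5. Return $\widehat{\rm acc}=\sum_b\widehat{\rm acc}_b$ and $\hat t_b\in\arg\min_{t\in[0,1]}|\widehat{\rm acc}_b-t\hat w_b|$.

**Theorem 3 (Upper bound).** With $k$ as in Theorem 1, for every depth-$L$ network $f$ and every target in $\mathcal P_f$, Algorithm 1 satisfies

$$\mathbb E|\widehat{\rm acc}-\mathrm{acc}|+\mathbb E\,\mathrm{ECE}(\hat t)\lesssim N^{-1/(2k)}.$$

**Complexity.** For fixed parameters, steps 2–5 use polynomially many operations and network evaluations. The procedure of Lemma 2 takes exponential time. It is needed only when $u<\lfloor K\varepsilon\rfloor$.

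**Relation to the theory.** When $M$ is singular, the spider moments need not determine $W$. Lemma 4 recovers $M$ without recovering $W$, and this removes the usual rank condition.

## 6. Discussion, limitations, and open problems

### 6.1 What a better accuracy estimator can achieve

Within the block model, Theorem 3 supplies the graph-specific estimator requested in [1], and Theorem 2 shows that its rate cannot be improved. The slowest rates occur with many classes, low accuracy and weak class structure in the edges. This is consistent with the failures reported in [1]. It does not prove their cause, because those graphs are not balanced block models. I report no experiments.

### 6.2 Scope of the theory

The rates are worst-case, and the hard targets contain nearly identical classes. The proof of Theorem 3 gives a faster rate whenever $M$ happens to be better spread. The upper bound assumes bounded mean degree, and its constants are not optimized. The lower bound is uniform in the degree, but its homophily approaches chance level as the degree grows.

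The hard pair moves the class means. This shift is more general than those covered by the closed-form slopes of [1]. Faster rates may be possible if the means are known to stay fixed.

### 6.3 Open problems

The weak eigenvalues of the hard pair lie a constant factor below the Kesten–Stigum threshold. Theorem 1 therefore does not say that every individual $W$ with weak eigenvalues is hard. With many classes, communities can be detectable below that threshold [23], and the exponent for each fixed $W$ remains open. Two further questions are whether spectral methods [24] can replace the search in Lemma 2, and what the rate is for unknown class proportions.

## 7. Conclusion

On sparse block models, the cost of calibrating a GNN without labels is determined by the largest number $k$ of classes that neither the network nor the graph is guaranteed to separate. An unlabeled graph on $N$ nodes is worth $N^{1/k}$ labels. A rotated polygon of class means shows that no method can extract more, and spider moments extract this much for every fixed-depth network.

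## Appendix A. Assumptions and proofs

### A.1 Model and assumptions

Generate the model from independent variables as follows. Each node receives a label and a feature, and also an independent random mark, which is used in A.4. Each pair receives a colour and a uniform variable $U_{ij}\in[0,1]$, and is an edge when $U_{ij}\le p_{ij}$.

Since $W_{aa'}\le\|W\|\le1/\gamma$, the graph $G$ is contained in the Erdős–Rényi graph $G^*=\{ij:U_{ij}\le K/(\gamma N)\}$. Write $B_R$ and $B_R^*$ for balls in $G$ and $G^*$. Let $\mathcal F$ be generated by the node variables and the edges of colours 1 and 2. Given $\mathcal F$, the remaining pairs are colour-3 edges independently, with probabilities

$$\frac{\alpha p_{ij}}{1-(1-\alpha)p_{ij}}=\alpha p_{ij}+O(N^{-2}).\tag{2}$$

I use two standard facts about sparse random graphs (see [24, 25]).

- **(F1)** In an Erdős–Rényi graph of bounded mean degree, each moment of the size of a fixed-radius ball is bounded uniformly in $N$. If the edge probability is at most $1/(2N)$, the same holds for the component of a given node. Both statements follow from domination by a branching process.
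- **(F2)** For fixed depth, the labeled colour-1 neighbourhood of a given node converges in total variation to a branching process. In it, a class-$a$ node has independent $\mathrm{Poisson}(\beta W_{aa'})$ numbers of class-$a'$ children. The convergence is uniform over bounded $W$.

**Lemma 5 (Local sums).** Let $H=\sum_og_o$, where $|g_o|\lesssim|B_R(o)|^n$ for constants $R$ and $n$.

1. If $g_o$ depends only on $B_R(o)$ with its node variables and colours, then $\operatorname{Var}H\lesssim N$.
2. If $g_o$ may also depend arbitrarily on $\mathcal F$, then $\mathbb E\operatorname{Var}(H\mid\mathcal F)\lesssim N$.

*Proof.* The Efron–Stein inequality bounds the variance by the sum of the expected squared changes caused by resampling each independent variable.

Resampling node $v$ affects only terms with $o\in B_R^*(v)$. It therefore changes $H$ by $O(|B^*_{2R}(v)|^{n+1})$.

Changing the state of the pair $ij$ changes $H$ by $O(n_{ij}^{n+1})$, where $n_{ij}$ counts the nodes within distance $2R$ of $\{i,j\}$ in $G^*-ij$. Resampling the pair has no effect unless the old or new $U_{ij}$ is at most $K/(\gamma N)$. This event has probability $O(1/N)$ and is independent of $n_{ij}$. By (F1), the total is $N\cdot O(1)+N^2\cdot O(1/N)$, which proves part 1.

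For part 2, apply Efron–Stein to the colour-3 indicators given $\mathcal F$. By (2), each changes with probability $O(1/N)$ when resampled. Use the same bound on its effect and take expectations. ∎

Let $\tilde C_a=\frac KN\sum_{i:y_i=a}F_i(G)$ and $\nu_a=\frac KN|\{i:y_i=a\}|$. Exchangeability gives $\mathbb E\tilde C=C$, so

$$\mathbb E\|\tilde C-C\|^2+\mathbb E\|\nu-\mathbf 1\|^2\lesssim1/N.\tag{3}$$

### A.2 Proof of Lemma 1 (accuracy limits confusion)

Write $\bar C_{ac}=\sum_bC_{a,(c,b)}$. Suppose that a set $I$ of $k_0+1$ classes has rows at pairwise distances below $g$, and fix $a_0\in I$. By Cauchy–Schwarz,

$$\sum_{a\in I}\bar C_{aa}<\sum_{a\in I}\bar C_{a_0a}+k_0\sqrt B\,g\le1+k_0-K\varepsilon.$$

Hence $K(1-\mathrm{acc})\ge\sum_{a\in I}(1-\bar C_{aa})>K\varepsilon$, a contradiction. ∎

### A.3 Proof of Theorem 2 and Corollary 1

In the proof of the theorem, constants depend only on $K$. Take $c_1\le1$, so that $r\le1$.

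Easy nodes are always classified correctly. At a hard node the easy logits vanish, while the hard logits sum to zero and are almost surely not all zero. The prediction is therefore the hard class $c$ for which $z$ lies in the sector $\omega^c\Omega$, where $\Omega=\{|\arg z|<\pi/k\}$.

The degree $n$ of a hard node is $\mathrm{Binomial}(N-1,d/N)$, whatever its class. Given $n$, each neighbour independently copies the node's label with probability $\theta$, and otherwise has a uniform hard label.

**Step 1: alignment.** Let $f_a$ be the density of $z$ at a node of hard class $a$. I claim that

$$|z-\mu_a|\le|z-\mu_{a'}|\ \Longrightarrow\ f_a(z)\ge f_{a'}(z).\tag{4}$$

It suffices to prove this conditionally on $n$ and on the number $j$ of copying neighbours. The case $n=0$ is immediate. Otherwise $nz=j\mu_a+Y$. Here $Y$ is an independent sum of $j$ standard Gaussians and $n-j$ draws from the mixture $\frac1k\sum_a\mathcal N(\mu_a,I_2)$.

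The Hessian of the mixture's log-density is $-I$ plus the posterior covariance of the mean. That covariance is at most $r^2I$, so the mixture is log-concave. Convolution preserves log-concavity, so $Y$ has a log-concave density.

This density is invariant under the reflection that exchanges $\mu_a$ and $\mu_{a'}$, because that reflection preserves the polygon. Along lines perpendicular to the mirror, it is therefore nonincreasing in the distance to the mirror. The points $nz-j\mu_a$ and $nz-j\mu_{a'}$ lie on one such line. Under the hypothesis of (4), the first is at least as close to the mirror as the second. This proves (4).

For $\phi=0$, the mean $\mu_c$ is nearest throughout sector $c$. For $\phi=\pi/k$, it is at least as near as every mean other than $\mu_{c-1}$. Reflection in the axis of sector $c$ preserves the sector, the confidence and the set of means, and exchanges $\mu_c$ with $\mu_{c-1}$. Thus $C_{c-1,(c,b)}=C_{c,(c,b)}$.

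Under both targets we obtain $C_{c,(c,b)}=\max_aC_{a,(c,b)}$ for all $c$ and $b$, which implies alignment. It also gives $\sum_{c\in\mathbb Z_k}\bar C_{cc}\ge\sum_{c\in\mathbb Z_k}\bar C_{0c}=1$. So the error is at most $(k-1)/K$, proving part 1.

**Step 2: the accuracies differ at order $r$.** For measurable $g:\mathbb C\to[0,1]$, the second directional derivatives of $v\mapsto\mathbb Eg(v+\xi)$ are bounded by $\mathbb E|\xi_1^2-1|$. Hence

$$\mathbb Eg(v+\xi)=\mathbb Eg(\xi)+\langle v,\mathbb E[\xi g(\xi)]\rangle+O(|v|^2),\tag{5}$$

uniformly in $g$.

At a hard node of class $a$, we can write $\sqrt{\max(n,1)}\,z=re^{\mathrm i\phi}V+\xi$, with $\xi$ standard Gaussian and independent of $(n,V)$. Here $V=n^{-1/2}\sum_{\text{neighbours }v}\omega^{y_v}$ if $n\ge1$, and $V=\omega^a$ if $n=0$. For $n\ge1$ we have $\mathbb E[V\mid n,a]=\theta\sqrt n\,\omega^a$. Also $\mathbb E|V|^2\le1+d\theta^2\le2$. By Hölder's inequality,

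$$\bar v:=\mathbb E[V\mid a=0]\ge\theta\,\mathbb E\sqrt n\ge\theta\,\frac{(\mathbb En)^{3/2}}{(\mathbb En^2)^{1/2}}\gtrsim\theta\sqrt d=\frac1{2K}.$$

Polar coordinates give $\mathbb E[\xi\mathbf 1_\Omega(\xi)]=\sin(\pi/k)/\sqrt{2\pi}$. By (5) and cyclic symmetry, the accuracy under $\mathbb P_\phi$ is

$$\mathrm{acc}(\phi)=\frac{K-k+1}{K}+\frac kK\,\frac{\sin(\pi/k)}{\sqrt{2\pi}}\,\bar v\,r\cos\phi+O(r^2).$$

For small $c_1$, it follows that

$$\mathrm{acc}(0)-\mathrm{acc}(\pi/k)\gtrsim r.\tag{6}$$

If we average over the hard class $a$, then $\mathbb E[V\mid n]=0$, and the linear term of (5) vanishes. Apply (5), for each $n$, to the function giving the recalibrated confidence. This shows that

$$\sup_{t\in[0,1]^B}\Big|\sum_b\big(w_b(0)-w_b(\pi/k)\big)t_b\Big|=O(r^2).\tag{7}$$

**Step 3: replacing the graph by a subcritical one.** We now bound the Kullback–Leibler divergence between the two laws of the observations. Revealing more information can only increase it.

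Reveal which nodes are hard, the labels and features of the easy nodes, and all edges touching easy nodes. This information has the same law under both targets, and we condition on it. The hard labels remain independent and uniform on $\mathbb Z_k$.

For a hard pair $ij$, the edge indicator is the output of a channel with input $\mathbf 1\{y_i=y_j\}$. The output is $\mathrm{Ber}(p)$ on input 1 and $\mathrm{Ber}(q)$ on input 0, where

$$p-q=Kd\theta/N,\qquad p\ge d/N,\qquad q\le1/2.\tag{8}$$

Let $\bar p(x)=xp+(1-x)q$. Then $\bar p(x)(1-\bar p(x))\ge x(1-x)\,p(1-q)$. The binary divergence is $\mathrm{kl}(x,x')=\int_{x'}^x\frac{x-s}{s(1-s)}\,ds$. Changing variables by $\bar p$ in this integral gives

$$\mathrm{kl}\big(\bar p(x),\bar p(x')\big)\le\frac{(p-q)^2}{p(1-q)}\,\mathrm{kl}(x,x')\le\frac1{2N}\,\mathrm{kl}(x,x').\tag{9}$$

The right side is exactly the divergence produced by an erasure channel that reveals its input with probability $1/(2N)$.

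Replace the edge channels by these erasure channels, one pair at a time. At each replacement, use the chain rule to condition on all other observations. Then apply (9), with $x$ and $x'$ the two conditional probabilities that the input is 1. The total divergence cannot decrease.

The unerased pairs form an Erdős–Rényi graph $\mathcal H$ on the hard nodes, with edge probability $1/(2N)$, independent of their labels and features. Finally, reveal $y_i-y_j\in\mathbb Z_k$ on every edge of $\mathcal H$. The graph $\mathcal H$, these differences and the $m$ given labels have the same joint law under both targets. Given them, the features of distinct components of $\mathcal H$ are independent.

**Step 4: the divergence of a component.** Consider a component with $n$ nodes. If it contains a labeled node, all its labels are known. Its divergence is then at most $n(2r)^2/2=2nr^2$.

Otherwise, choose a root $o$, whose label is still uniform. Multiply the planar feature of each node $i$ by $\omega^{y_o-y_i}$, which is known. Given $y_o$, the results are independent $\mathcal N(\mu_{y_o},I_2)$ variables. Their sum divided by $\sqrt n$ is sufficient, and has law

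$$Q_\phi=\frac1k\sum_a\mathcal N(\varrho e^{\mathrm i\phi}\omega^a,I_2),\qquad\varrho=r\sqrt n.$$

I claim that $\mathrm{KL}(Q_0\|Q_\phi)\le7\varrho^{2k}$. For $\varrho\ge1$, convexity gives the stronger bound $2\varrho^2$.

For $\varrho\le1$, let $l_\phi$ be the density of $Q_\phi$ relative to $\mathcal N(0,I_2)$. The means sum to zero, so Jensen's inequality gives $l_\phi\ge e^{-\varrho^2/2}$. A Gaussian integral gives

$$\mathbb E(l_0-l_\phi)^2=2\big(\Lambda(0)-\Lambda(\phi)\big),\qquad \Lambda(\phi)=\frac1k\sum_a\exp\Big(\varrho^2\cos\big(\phi+\tfrac{2\pi a}k\big)\Big).$$

For $j<k$, the average $\frac1k\sum_a\cos^j(\phi+2\pi a/k)$ does not depend on $\phi$, because $\cos^j$ is a trigonometric polynomial of degree below $k$. Expanding the exponential therefore yields

$$\mathrm{KL}(Q_0\|Q_\phi)\le\chi^2(Q_0\|Q_\phi)\le4e^{1/2}\sum_{j\ge k}\frac{\varrho^{2j}}{j!}\le7\varrho^{2k}.$$

**Step 5: conclusion.** Let $n_i$ be the size of the component of node $i$ in $\mathcal H$, with $n_i=0$ for easy nodes. By Steps 3 and 4 and (F1), the divergence between the observation laws is at most

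$$7r^{2k}\sum_{i\le N}\mathbb En_i^{k-1}+2r^2\sum_{i\le m}\mathbb En_i\lesssim Nr^{2k}+mr^2\le2c_1^2.$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point bound and (6) then give, for every statistic $X$,

$$\max_{\phi\in\{0,\pi/k\}}\mathbb E_\phi|X-\mathrm{acc}(\phi)|\ge\tfrac14\big(\mathrm{acc}(0)-\mathrm{acc}(\pi/k)\big)\gtrsim r.\tag{10}$$

For a recalibration $\hat t$, take $X=\sum_bw_b(0)\hat t_b$. By (7), under either target $\mathrm{ECE}(\hat t)\ge|X-\mathrm{acc}(\phi)|-O(r^2)$. Decreasing $c_1$ if necessary proves part 2.

For Corollary 1, the empirical ECE is at least the distance between $X=\frac1N\sum_it_i$ and the fraction of correct predictions. For fixed $d$, (3) shows that this fraction is within $O(N^{-1/2})$ of $\mathrm{acc}$ in expectation. Now apply (10), noting that $k\ge2$. ∎

### A.4 Proof of Lemma 2 (the graph limits confusion)

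Put $s=K-u$. Let $\Psi$ be a $K\times s$ matrix of orthonormal eigenvectors $\psi_j$ of $W$, with strong eigenvalues $\lambda_j$. Since $\lambda_j^2\ge(1+\gamma)|\lambda_j|$, we have $|\lambda_j|\ge1+\gamma$ and $\beta|\lambda_j|\ge1$. As $\Psi^\top W\Psi=\operatorname{diag}(\lambda_j)$, there is $\zeta=\zeta(K,\gamma)\in(0,1]$ such that

$$\|D-\Psi\|_{\max}\le4\zeta\ \Longrightarrow\ \sigma_{\min}(D^\top WD)\ge3/4.\tag{11}$$

Set $V_0=1+1/(1-\beta)$ and $T=V_0/\zeta$.

**The procedure.** Mark each node independently with a small constant probability $\delta$, chosen below. Fix a depth $n$ with $\beta^n\le\delta$. Fix a finite net of $[-1/\delta,1/\delta]^{K\times s}$ with entrywise mesh $\zeta\gamma^n/\sqrt K$. For every labeling $y'$ of the marked nodes and every matrix $\Gamma$ in the net, form the candidate

$$Z_i=\operatorname{clip}_{[-T,T]}\Big(\sum_{v\text{ marked},\ \operatorname{dist}_1(i,v)=n}\Gamma_{y'_v}\Big).$$

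Here distance is measured in colour 1, and clipping is coordinatewise. Output the candidate that maximizes the smallest singular value of

$$\hat H(Z)=\frac K{\alpha N}\sum_{(i,j):\ ij\text{ is a colour-2 edge}}Z_i^\top Z_j,$$

where the sum is over ordered pairs.

**One candidate is good.** Work on the marked branching process of (F2), and fix one of the pairs $(\lambda,\psi)$. Let $X_n$ be $\delta^{-1}$ times the sum of $\psi(y_v)$ over marked nodes at depth $n$. Given root class $a$, its mean is $(\beta\lambda)^n\psi(a)$. By the variance formula for compound Poisson sums, the vector $q_n$ of its conditional second moments satisfies

$$q_0=\psi^2/\delta,\qquad q_n=(\beta\lambda)^{2n}\psi^2+\beta Wq_{n-1},$$

where $\psi^2$ is the entrywise square. Put $\rho_n=\|q_n\|/(\beta\lambda)^{2n}$. We have $\|\psi^2\|\le1$ and $\beta\|W\|/(\beta\lambda)^2\le\beta$. Hence $\rho_n\le1+\beta\rho_{n-1}$, and so

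$$\rho_n\le\frac1{1-\beta}+\frac{\beta^n}\delta\le V_0.$$

Thus $X_n/(\beta\lambda)^n$ has conditional mean $\psi(a)$ and second moment at most $V_0$.

Take $y'$ to be the true labeling. Take $\Gamma$ to be a net point nearest to the matrix with entries $\psi_j(a)/(\delta(\beta\lambda_j)^n)$. Each entry of $D(Z)-\Psi$ then has four sources of error:

- Clipping changes the mean by at most $V_0/T=\zeta$.
- Rounding to the net changes it by at most $\zeta$, since the expected size of generation $n$ is at most $\sqrt K\gamma^{-n}$.
- Passing from the tree to the graph changes it by at most $\zeta$ for large $N$, by (F2).
- The deviation from the mean is at most $\zeta$ with probability $1-O(1/N)$, by Lemma 5(1) and Chebyshev's inequality.

So this candidate satisfies the conclusion of (11) with probability $1-O(1/N)$.

**All candidates are tested accurately.** Condition on the node variables and the colour-1 edges, which determine every candidate and its matrix $D$. With probability $1-O(1/N)$, there are at most $2\delta N$ marked nodes and at most $KN/\gamma$ colour-1 edges. Assume that this holds.

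Every other pair is a colour-2 edge independently, with probability $\alpha p_{ij}+O(N^{-2})$. For each candidate, the conditional mean of $\hat H$ is therefore $D^\top WD+O(1/N)$. Each entry of $\hat H$ is a sum of independent terms of size $O(T^2/N)$, with total variance $O(T^4/N)$. Bernstein's inequality gives

$$\Pr\big(\|\hat H-D^\top WD\|>1/4\big)\le2K^2e^{-c_3N}.$$

The constant $c_3>0$ depends on $K$, $\gamma$ and $T$, and so does not depend on $\delta$ or $n$. Choose $\delta=\min\{1/2,\ c_3/(4\log K)\}$. There are then $O(K^{2\delta N})=O(e^{c_3N/2})$ candidates. By a union bound, all of them are tested to within $1/4$, except with exponentially small probability.

**The output is spread.** On these events, the selected candidate has $\sigma_{\min}(\hat H)\ge1/2$, and hence $\sigma_{\min}(D^\top WD)\ge1/4$. Since $\|D\|$ and $\|W\|$ are bounded, $\sigma_{\min}(D)\ge c_4$ for a constant $c_4>0$.

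Suppose that $u+2$ rows of $D$ were at pairwise distances below $g=c_4/\sqrt K$. Replacing all of them by one of them would change $D$ by less than $c_4$ in norm. The result would have at most $K-u-1<s$ distinct rows, and so rank below $s$. This is a contradiction. ∎

### A.5 Proof of Lemma 3 (spider moments)

The scores $Z$, and hence $M$, are $\mathcal F$-measurable. Group the terms of $\hat S_\ell$ by hub. A hub $o$ has at most $|B_{2K}(o)|^{|\ell|}$ spiders. Each contributes a bounded tensor determined by $Z$ and $B_{2K+L}(o)$. Lemma 5(2) gives

$$\mathbb E\big\|\hat S_\ell-\mathbb E[\hat S_\ell\mid\mathcal F]\big\|\lesssim N^{-1/2}.$$

To compute the conditional mean, sum over all placements $\tau$ of the shape on distinct nodes. Given $\mathcal F$, the graph $G-\tau$ is independent of the colour-3 indicators of the pairs in $\tau$. Therefore

$$\mathbb E[\hat S_\ell\mid\mathcal F]=\frac1{N\alpha^{|\ell|}}\sum_\tau\Pr(\tau\text{ has colour }3\mid\mathcal F)\ \mathbb E\Big[\bigotimes_t\big(F_{v_t}(G-\tau),Z_{v_t}\big)\,\Big|\,\mathcal F\Big].$$

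Including its prefactor, each term is $O(N^{-|\ell|-1})$.

Call a tuple of $|\ell|+1$ nodes *bad* if it repeats a node, or if one of its spider pairs is an edge of colour 1 or 2. The expected fraction of bad tuples is $O(1/N)$. For any other tuple, (2) shows that the probability above is $\alpha^{|\ell|}\prod_{e\in\tau}p_e+O(N^{-|\ell|-1})$. For such a tuple, we also have $G-\tau=G$ with conditional probability $1-O(1/N)$.

Up to an error of $O(1/N)$ in $L^1$, the conditional mean thus equals $\mathbb E[Y\mid\mathcal F]$, where

$$Y=\frac1N\sum_{\text{all tuples }\tau}\ \prod_{e\in\tau}p_e\ \bigotimes_t\big(F_{v_t}(G),Z_{v_t}\big)$$

and $p_{ii}=KW_{y_iy_i}/N$. This sum factorizes over the paths. With $\tilde M=(\tilde C\ \ D)$,

$$Y=\frac1K\sum_a\nu_a\bigotimes_t\big((W\operatorname{diag}\nu)^{\ell_t-1}W\tilde M\big)_a.$$

This is a polynomial in bounded variables, and it equals $S_\ell(W,M)$ when $\nu=\mathbf 1$ and $\tilde C=C$. By (3), $\mathbb E\|Y-S_\ell(W,M)\|\lesssim N^{-1/2}$. Since $S_\ell(W,M)$ is $\mathcal F$-measurable, the same bound holds with $\mathbb E[Y\mid\mathcal F]$ in place of $Y$. ∎

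### A.6 Proof of Lemma 4 (stability)

We may assume $\Delta>0$, since the case $\Delta=0$ follows by taking a limit.

**Eliminating the connectivity.** Let $\det(zI-W)\det(zI-W')=\sum_{j=0}^{2K}\chi_jz^j$. The coefficients are bounded, and $|\chi_0|\ge\gamma^{2K}$. By the Cayley–Hamilton theorem,

$$M=-\sum_{j=1}^{2K}\frac{\chi_j}{\chi_0}W^jM,\qquad M'=-\sum_{j=1}^{2K}\frac{\chi_j}{\chi_0}W'^jM'.$$

Put $v_a=((WM)_a,\dots,(W^{2K}M)_a)$, and define $v'_a$ in the same way. A single linear map of bounded norm sends every $v_a$ to $M_a$ and every $v'_a$ to $M'_a$. It therefore suffices to match the $v_a$ to the $v'_a$. It also follows that the $v_a$ are $(k,g')$-spread for some $g'\gtrsim g$.

The tensors $S_\ell(W,M)$ with $j$ paths are exactly the blocks of $\frac1K\sum_av_a^{\otimes j}$. Hence

$$\Big\|\sum_av_a^{\otimes j}-\sum_av_a'^{\otimes j}\Big\|\lesssim\Delta\qquad(1\le j\le K).\tag{12}$$

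**Reducing to one dimension.** There is a unit vector $e$ with $|\langle e,x\rangle|\gtrsim\|x\|$ for every difference $x$ of two of the $2K$ vectors $v_a,v'_a$. Indeed, the dimension is bounded, so a uniformly random direction works with positive probability, by a union bound.

Put $s_a=\langle e,v_a\rangle$ and $s'_a=\langle e,v'_a\rangle$. There is a constant $g_1\in(0,1]$ such that every open disc of radius $g_1$ in $\mathbb C$ contains at most $k$ of the $s_a$, counted with multiplicity.

**Matching the roots.** Let $Q(z)=\prod_a(z-s_a)$ and $\tilde Q(z)=\prod_a(z-s'_a)$. By (12) and Newton's identities, their coefficients differ by $O(\Delta)$. So $|Q-\tilde Q|\le c_5\Delta$ within distance 1 of any $s_a$, for a constant $c_5$.

Define $\varrho$ by $\varrho^kg_1^{K-k}=2c_5\Delta$. If $\varrho>g_1$, the lemma follows from boundedness. Otherwise, let $\mathcal U$ be the union of the open discs of radius $\varrho$ about the $s_a$. On the boundary of $\mathcal U$, every factor of $Q$ has modulus at least $\varrho$, and at most $k$ factors have modulus below $g_1$. On that boundary, therefore,

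$$|Q|\ge\varrho^kg_1^{K-k}>|Q-\tilde Q|.$$

As $t$ runs from 0 to 1, the roots of the monic polynomial $Q+t(\tilde Q-Q)$ move continuously and never meet this boundary. Each component of $\mathcal U$ thus contains equally many roots of $Q$ and $\tilde Q$. A component has diameter at most $2K\varrho$. Matching the roots within components gives

$$\|v_a-v'_{\pi(a)}\|\lesssim|s_a-s'_{\pi(a)}|\lesssim\Delta^{1/k}.\qquad∎$$

### A.7 Proof of Theorem 3 (upper bound)

Appending columns preserves spread. By Lemma 1 or Lemma 2, according to which term attains the minimum in $k$, the matrix $M$ is $(k,g)$-spread with probability $1-O(1/N)$.

Let $\Delta_0=\max_\ell\|\hat S_\ell-S_\ell(W,M)\|$. The number of shapes is constant, so Lemma 3 gives $\mathbb E\Delta_0\lesssim N^{-1/2}$. The pair chosen in step 3 has moments within $2\Delta_0+O(1/N)$ of the true moments. Lemma 4, Jensen's inequality and boundedness on the exceptional event give

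$$\mathbb E\min_\pi\max_a\|C_a-\hat C_{\pi(a)}\|\lesssim N^{-1/(2k)}.$$

The function of $\hat C$ computed in step 4 is Lipschitz and invariant under row permutations. By alignment, its value at $C$ is $\mathrm{acc}_b$. Hence $\mathbb E|\widehat{\rm acc}_b-\mathrm{acc}_b|\lesssim N^{-1/(2k)}$, which proves the accuracy bound.

For calibration, choose $t_b^*\in[0,1]$ with $\mathrm{acc}_b=w_bt_b^*$. Comparing $\hat t_b$ with $t_b^*$ in step 5 gives

$$|\mathrm{acc}_b-w_b\hat t_b|\le2|\widehat{\rm acc}_b-\mathrm{acc}_b|+2|\hat w_b-w_b|.$$

By (3), the last term has expectation $O(N^{-1/2})$. Summing over the bins completes the proof. ∎

### A.8 Proof of Theorem 1 and Proposition 1

**Upper bound.** If $m\le N^{1/k}$, use Theorem 3. Otherwise, estimate $\mathrm{acc}_b$ by the fraction of labeled nodes that lie in bin $b$ and are correctly classified, and apply step 5. By exchangeability, the labeled nodes behave as a uniform sample without replacement. Together with (3), this gives error $O(m^{-1/2}+N^{-1/2})=O(m^{-1/2})$.

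**Lower bound for $k\ge2$.** Apply Theorem 2 with $d=2$. The eigenvalue 2 is strong and at most $1/\gamma$. The other eigenvalue is $1/(\sqrt2K)\ge\gamma$, with multiplicity $k-1\le u$. The error is at most $(k-1)/K\le\varepsilon$. Both targets therefore belong to $\mathcal P_f$.

**Lower bound for $k=1$.** Take $W=2I$, whose eigenvalues are all strong. Let $x_i$ equal $y_i$ with probability $1-e$, and be a uniformly chosen other class otherwise. Let the network output $x_i$ and use a single bin. The two targets with $e=\varepsilon/2$ and $e=\varepsilon/2+c_6N^{-1/2}$ belong to $\mathcal P_f$. Even with all labels revealed, their divergence is $O(c_6^2)$. For small $c_6$, Le Cam's bound gives risk $\gtrsim N^{-1/2}$ for both losses. This proves Theorem 1.

**Proposition 1.** Restricting the class preserves the upper bound. The matrix $2I$ has the form (1), which settles the case $k=1$.

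For $k\ge2$ and $u\ge K-1$, take $W$ as in (1), with $d=2$ and $\theta=1/(2K\sqrt2)$. This matrix satisfies Assumption 1. Keep the features and logits of Section 4.3, but let the network read each node's own feature.

Steps 1 and 2 of A.3 then apply with every node treated as isolated, so that $\bar v=1$. In Step 3, given the set of hard nodes, the edges touching easy nodes are still independent of the hard labels, and (8) still holds. Steps 4 and 5 are unchanged. ∎
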